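# How Many Neurons Beyond the Input Dimension? A View from the Surplus of a ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU networks on $\mathbb R^n$ have a phase transition at width $n$: networks of that width represent no nonzero integrable function, while networks of width $n+1$ are universal approximators. Width, however, records only the largest layer. We ask how many neurons the transition takes, and define the *surplus* of a network as the number of neurons in excess of $n$, summed over its layers. For $n\ge2$ we show that a *single* surplus neuron, placed in any prescribed layer, gives universal approximation in $L^p(\mathbb R^n)$. We also determine all sequences of layer widths that are universal in $L^p$ with a positive nonincreasing radial weight. The one neuron can be dropped exactly when the weight is integrable along a ray. Uniform approximation behaves very differently. Even with unlimited depth, the surplus needed to approximate all $1$-Lipschitz functions on the cube within $\epsilon$ is $\Theta(\epsilon^{-n/3})$, and it is $\Theta(\epsilon^{-n/2})$ at any sufficiently large fixed width. Thus layers of width $n$ can do almost all the work for approximation in the mean, but do not improve the worst-case uniform rate.

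## 1 Introduction

A basic task in the theory of deep learning is to decide which architectures can approximate arbitrary functions. Lu, Pu, Wang, Hu and Wang [12] studied this task for ReLU networks of bounded width. They proved that width $n+4$ suffices for approximation in $L^1(\mathbb R^n)$, and that a network of width $n$ computes either zero or a function that is not integrable.

The location of this phase transition is now known. The least universal width is $n+1$, both in $L^p(\mathbb R^n)$ [15] and for uniform approximation on the cube [6]. In these constructions the number of layers wider than $n$ grows without bound as the error decreases. The matching impossibility results only say that *some* layer must be wider than $n$. The minimum width therefore leaves open whether the transition costs one neuron or unboundedly many. This suggests the following question:

*If layers of width $n$ are free, how many additional neurons does universal approximation require?*

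We call this number the surplus. It separates two problems that have the same minimum width. In the $L^1$ setting of Lu et al., the answer is exactly one. For uniform approximation, the answer is a power of $1/\epsilon$, and we determine the exponent.

We prove the following for every $n\ge2$.

- **One neuron suffices in the mean.** Networks with one layer of width $n+1$ and all other hidden layers of width $n$ are dense in $L^p(\mathbb R^n)$. More generally, we classify the universal sequences of layer widths for every positive nonincreasing radial weight.
- **Narrow layers do not improve uniform rates.** Approximating $C^r$ functions uniformly within $\epsilon$, with width $W$ and surplus $s$, requires $Ws^2=\Omega(\epsilon^{-n/r})$ at any depth. For Lipschitz functions this is sharp for every width limit above a constant.

### 1.1 Related Work

Kidger and Lyons [9] lowered the width in [12] to $n+2$, and Park et al. [15] reached $n+1$. On a compact domain and for $n\ge2$, width $n$ suffices in $L^p$. This was shown by Cai [3] for leaky ReLU and by Kim, Min and Park [10] for ReLU. Our $L^p$ constructions use the theorem of [10]. They also use an idea of [15], which is to begin by sending the exterior of a compact set to one point. There this step takes several layers of width $n+1$. We carry it out with one surplus neuron, or with none under a decaying weight. Quantitative constructions near the minimum width appear in [7] and [19].

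Topological obstructions for networks in which *every* layer has width at most $n$ were found by Hanin and Sellke [6], Nguyen et al. [14] and Johnson [8]. Yang [21] and Ren and Lim [16] derive such obstructions from degrees and linking numbers. The device of following the inputs on which all neurons of narrow layers are active comes from [12] and [6]. These obstructions stop applying once a single wider layer is present. Our lower bound allows wide and narrow layers in any order.

Optimal uniform rates in terms of the size of the *whole* network are due to Yarotsky [22], Shen et al. [17], Siegel [18] and Nagler [13], among others. Their lower bounds rest on VC dimension [1, 5] or metric entropy. Those tools do not directly bound the surplus, because networks of surplus zero already shatter every finite set: project it injectively to a line and apply [6] with width two. At bounded width, we show that the known depth lower bound remains true when only the layers wider than $n$ are counted.

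Section 2 fixes notation. Section 3 treats approximation in the mean, Section 4 treats uniform approximation, and Section 5 concludes. The main text explains the ideas, and the Appendix contains the full proofs.

## 2 Preliminaries

Throughout, $n\ge2$ and $1\le p<\infty$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Lipschitz constants refer to the maximum norm. Let $\sigma(t)=\max(t,0)$, applied coordinatewise. A network with hidden widths $d_1,\dots,d_L$ computes

$$F=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1,$$

where $A_l:\mathbb R^{d_{l-1}}\to\mathbb R^{d_l}$ is affine and $d_0=n$. The output is scalar unless stated otherwise. Weights are arbitrary real numbers. A layer can always be enlarged by adding unused neurons.

A hidden layer is *wide* if $d_l>n$ and *narrow* otherwise. The *width* and the *surplus* of the network are

$$W=\max_{1\le l\le L} d_l,\qquad s=\sum_{l=1}^L\max(d_l-n,0).$$

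An infinite sequence $(d_1,d_2,\dots)$ of positive integers is *universal* in $L^p(\mu)$ if every function in that space is a limit of networks whose hidden widths are initial segments of the sequence.

We use three known facts.

**Fact 1** (Kim, Min and Park [10, Theorem 1]). For $n\ge2$, ReLU networks of width $n$ are dense in $L^p([0,1]^n)$. By rescaling, the same holds on any cube.

**Fact 2** (Brouwer degree [4, Chapter 1]). Let $\Omega\subset\mathbb R^n$ be bounded and open, let $S:\overline\Omega\to\mathbb R^n$ be continuous, and let $y\notin S(\partial\Omega)$. The integer $\deg(S,\Omega,y)$ has these properties.

- It is locally constant in $y$, and it is zero if $y\notin S(\Omega)$.
- It is invariant under homotopies that avoid $y$ on $\partial\Omega$.
- It is unchanged if $\Omega$ is replaced by an open subset containing $S^{-1}(y)$.
- It is $\pm1$ if $S$ is an affine bijection and $y\in S(\Omega)$.
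- It is odd if $\Omega=-\Omega$ contains $0$, $S$ is odd, and $y=0$ (Borsuk's theorem).

**Fact 3** (Warren [20]; see [5] for the version with zero signs). Any $K$ real polynomials of degree at most $D\ge1$ in $P$ variables realize at most $(8eDK)^P$ sign vectors in $\{-,0,+\}^K$.

## 3 Networks with One Surplus Neuron as Universal Approximators

Our first result is that one neuron is enough to cross the phase transition.

**Theorem 1** (One-Neuron Universal Approximation Theorem). *Let $f\in L^p(\mathbb R^n)$, $\epsilon>0$ and $\ell\ge1$. There is a ReLU network whose $\ell$-th hidden layer has width $n+1$, whose other hidden layers have width $n$, and whose function $F$ has compact support and satisfies*

$$\|f-F\|_{L^p(\mathbb R^n)}<\epsilon.$$

The construction has three stages.

1) We enclose the relevant region in a simplex. The wide layer applies ReLU to the $n+1$ barycentric coordinates. The sum of the results is $1$ on the simplex and larger outside it. One layer therefore both retains the input and detects whether it has left the simplex in any direction.

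2) A narrow layer sends the exterior of the simplex, except for a thin shell, to one point.

3) Further narrow layers approximate $f$ on the simplex and give that point the value exactly zero.

The surplus neuron is thus needed only to control the network at infinity. The next theorem says when it can be dropped, and settles all other choices of layer widths as well.

**Theorem 2.** *Let $\rho:[0,\infty)\to(0,\infty)$ be nonincreasing, and let $d\mu=\rho(|x|)\,dx$. A sequence $(d_1,d_2,\dots)$ is universal in $L^p(\mu)$ if and only if both of the following hold:*

*(a) $d_l\ge n$ for every $l$;*

*(b) $d_l\ge n+1$ for some $l$, or $\int_0^\infty\rho(t)\,dt<\infty$.*

For example, take the weight $(1+|x|)^{-\alpha}$ with $\alpha\ge0$. Width $n$ is universal exactly when $\alpha>1$. This threshold is independent of the dimension, although $\mu$ has infinite mass for all $\alpha\le n$. The obstruction found by Lu et al. therefore depends on the mass of tubes rather than the mass of the whole space. A nonzero width-$n$ network must stay away from zero on some infinite tube, and our construction confines its support to one such tube.

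## 4 Uniform Approximation vs. Approximation in the Mean

In Theorem 1, all but one of the layers are narrow. One might hope that narrow layers can similarly replace most of the wide layers in uniform approximation. They cannot.

**Theorem 3.** *Let $r\ge1$ be an integer. There are $c,\epsilon_0>0$, depending only on $n$ and $r$, with the following property. For every $0<\epsilon<\epsilon_0$ there is a smooth $1$-Lipschitz function $f$ on $[0,1]^n$, with all derivatives of order at most $r$ bounded by $1$, such that every ReLU network with $\sup_{[0,1]^n}|f-F|\le\epsilon$ satisfies*

$$Ws^2\ge c\,\epsilon^{-n/r}.$$

*The depth of the network is unrestricted.*

Since $W\le n+s$, the surplus is always $\Omega(\epsilon^{-n/(3r)})$. If the width is bounded, then $\Omega(\epsilon^{-n/(2r)})$ layers must be wide. Siegel [18] approximates the unit ball of $C^r$ within $\epsilon$ using a width that depends only on $n$ and $O(\epsilon^{-n/(2r)})$ layers in total. So at sufficiently large fixed width the bound is sharp for every $r$, and free narrow layers save at most a constant factor.

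The proof follows the network on a bounded component $\Omega$ of a superlevel set. At each narrow layer, the preactivation is a map $\Omega\to\mathbb R^n$, and it has a degree.

1) If the degree is nonzero, every neuron of that layer is active throughout $\Omega$, so the layer acts affinely.

2) The degree is zero at the output. The first map of degree zero is therefore computed on $\Omega$ by the wide layers alone. We call it the *skeleton*.

3) Near every point, the skeleton must identify some input with another input a definite distance away. Later layers cannot separate these inputs, so the target must take nearly equal values on them.

4) Small skeletons produce few patterns of identifications, and a random target is compatible with none of them.

No bound is needed on the complexity of the layers after the skeleton.

### 4.1 A Matching Construction

Let $s^*(\epsilon,W)$ be the least $s$ such that every $1$-Lipschitz function on $[0,1]^n$ is uniformly within $\epsilon$ of a network of width at most $W$ and surplus at most $s$. We allow $W=\infty$.

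**Theorem 4.** *There is $W_0=W_0(n)$ such that, for all $W\ge W_0$ and all sufficiently small $\epsilon$,*

$$s^*(\epsilon,W)=\Theta\Big(\max\big\{\epsilon^{-n/3},\ W^{-1/2}\epsilon^{-n/2}\big\}\Big),$$

*with constants depending only on $n$.*

The substance of this theorem is its lower bound. The upper bound assembles known tools: bit extraction [2], Yarotsky's encoding of increments [22], two-layer table lookup as in [17], and the median of shifted approximations [11, 13, 18]. It bounds the total number of neurons, so the optimal order is attained without any free narrow layers.

## 5 Conclusion

Approximation in $L^p(\mathbb R^n)$ and uniform approximation on the cube have the same minimum width, but they use it differently. The first needs one neuron beyond the input dimension in the entire network. The second needs, in the worst case, as many surplus neurons as an optimal network has neurons, up to a constant factor.

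Two cases are not settled here. Theorem 3 applies at width $n+1$, but our matching construction needs a larger constant width. Also, the skeleton argument uses the fact that ReLU is constant on a half-line, so it does not cover strictly increasing activations.

## A Appendix

### A.1 Proof of Theorem 1

We work with any measure $\mu$ from Theorem 2. Theorem 1 is the case $\rho=1$. By density, it suffices to approximate a continuous, compactly supported $f$ with $B=\max|f|>0$. Put

$$\lambda(x)=x_1+\dots+x_n,\qquad \Delta=\{x\in[0,\infty)^n:\lambda(x)\le1\}.$$

The first layer can absorb an invertible affine change of variables. We may therefore assume that the support of $f$ lies in the interior of $\Delta$. In the new variables, $\mu$ still has a bounded density.

Clipping a number to $[a,b]$ takes two layers of width one, since

$$\operatorname{clip}_{[a,b]}(t)=b-\sigma\big(b-a-\sigma(t-a)\big).$$

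**Definition 1.** A *gate* is a sequence of continuous maps $T_k:\mathbb R^n\to[0,\infty)^n$ that fix $\Delta$ pointwise and satisfy $\mu(E_k)\to0$, where

$$E_k=\{x\notin\Delta:\lambda(T_k(x))<1\}.$$

**Lemma 1.** *Given a gate and $\epsilon>0$, there are an index $k$ and a network $\Psi$ of width at most $n$ such that $F=\Psi\circ T_k$ vanishes outside $\Delta\cup E_k$ and $\|f-F\|_{L^p(\mu)}<\epsilon$.*

*Proof.* Take $\eta\in(0,1)$ so small that $f$ is supported in $\Delta_\eta=\{x\in\Delta:\lambda(x)\le1-\eta\}$. Define a layer $V$ of width $n$ by

$$V_1(x)=\sigma(1-\lambda(x)),\qquad V_i(x)=\sigma(1-\lambda(x)-\eta x_i)\quad(2\le i\le n).$$

It maps $[0,\infty)^n$ into $[0,1]^n$, and it sends every $x\in[0,\infty)^n$ with $\lambda(x)\ge1$ to $0$. On $\Delta_\eta$ it agrees with an affine bijection, and $V_1\ge\eta$ there. By the Tietze extension theorem, there is a continuous, compactly supported $g$ on $\mathbb R^n$ with

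$$g\circ V=f\ \text{ on }\Delta_\eta,\qquad g(0)=3B.$$

Let $0<\delta<B$. By Fact 1, there are width-$n$ networks $G_j$ converging to $g$ in $L^p([-1,2]^n)$. After passing to a subsequence, they also converge almost everywhere. Choose $y\in(-1,1)^n$ such that $G_j(y)\to g(y)$ and $\sup|g(\cdot+y)-g|<\delta$. For large $j$, the network $H=G_j(\cdot+y)$ satisfies

$$H(0)\ge2B,\qquad \|H-g\|_{L^p([0,1]^n)}<2\delta.$$

Next let

$$\phi(t)=B-\big|\operatorname{clip}_{[-B,2B]}(t)-B\big|.$$

This function is computed with width $2\le n$. It is $1$-Lipschitz and bounded by $B$ in absolute value. It equals $t$ on $[-B,B]$ and vanishes on $[2B,\infty)$.

Set $\Psi=\phi\circ H\circ V$. On $\Delta_\eta$ we have $|F-f|\le|H-g|\circ V$. On $(\Delta\setminus\Delta_\eta)\cup E_k$ we have $f=0$ and $|F|\le B$. Everywhere else, $F=\phi(H(0))=0=f$. Hence

$$\int|F-f|^p\,d\mu\le C_\eta(2\delta)^p+B^p\big(\mu(\Delta\setminus\Delta_\eta)+\mu(E_k)\big),$$

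where $C_\eta$ is independent of $\delta$ and $k$. Choose $\eta$ small, then $\delta$ small and $k$ large. ∎

We now build a gate with one surplus neuron in layer $\ell$. If $\ell=1$, put $\hat x=x$. Otherwise let the first $\ell-1$ layers, each of width $n$, compute and retain $\hat x_i=\sigma(x_i+1)-1$. Layer $\ell$ computes

$$\sigma(\hat x_1),\ \dots,\ \sigma(\hat x_n),\ \sigma(1-\lambda(\hat x)).$$

Since $\sigma(t)=t+\sigma(-t)$, we have

$$\gamma(x):=\sum_i\sigma(x_i)+\sigma(1-\lambda(x))-1=\sum_i\sigma(-x_i)+\sigma(\lambda(x)-1).$$

Thus $\gamma\ge0$, and $\gamma$ vanishes exactly on $\Delta$. Define

$$T_k(x)=\sigma(\hat x)+k\,\gamma(\hat x)\,e_1\qquad(k\ge1).$$

This is an affine function of the outputs of layer $\ell$. It takes values in $[0,\infty)^n$ and fixes $\Delta$.

If $\lambda(T_k(x))<1$, then $\gamma(\hat x)<1/k\le1$. All coordinates of $\hat x$ then exceed $-1$, so $\hat x=x$. Therefore $E_k\subset\{0<\gamma<1/k\}$. These sets are bounded and decrease to the empty set, so $\mu(E_k)\to0$. Lemma 1 completes the proof. ∎

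### A.2 Proof of Theorem 2

We first prove the structural lemma that also underlies Theorem 3.

**Lemma 2** (Skeleton). *Let $F$ be computed by a ReLU network, and let $\Omega$ be a bounded connected component of $\{F>c\}$. There is a network $S:\mathbb R^n\to\mathbb R^n$, whose hidden widths form a possibly empty subsequence of the widths of the wide layers, such that:*

*(i) if $x,y\in\overline\Omega$ and $S(x)=S(y)$, then $F(x)=F(y)$;*

*(ii) $S(x)\notin S(\partial\Omega)$ and $\deg(S,\Omega,S(x))=0$ for every $x\in\Omega$.*

*In particular, the network has a wide layer.*

*Proof.* Enlarge every narrow layer to width $n$. For each narrow layer $l$, let $P_l:\mathbb R^n\to\mathbb R^n$ be its preactivation as a function of the input. Also put $P_{L+1}=(F,0,\dots,0)$.

Each of these maps determines $F$. Since $F=c$ on $\partial\Omega$ and $F>c$ on $\Omega$, the connected set $P_l(\Omega)$ avoids $P_l(\partial\Omega)$. Hence

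$$\delta_l=\deg(P_l,\Omega,P_l(x))$$

is defined and independent of $x\in\Omega$. Moreover, $\delta_l=0$ whenever some ray starting at $P_l(x)$ avoids $P_l(\partial\Omega)$. Indeed, the degree is constant along the ray, and the ray leaves the compact set $P_l(\overline\Omega)$. The ray in direction $e_1$ shows that $\delta_{L+1}=0$.

Suppose that $l$ is a narrow layer and that the $i$-th coordinate of $P_l(x)$ is nonpositive for some $x\in\Omega$. Then $\sigma$ is constant on the ray $P_l(x)-te_i$, $t\ge0$. If this ray contained $P_l(y)$ with $y\in\partial\Omega$, we would have $F(y)=F(x)$, which is false. So $\delta_l=0$. Consequently,

$$\delta_l\ne0\quad\Longrightarrow\quad\sigma\circ P_l=P_l\ \text{ on }\overline\Omega.$$

Let $l$ be the first index, among the narrow layers and $L+1$, with $\delta_l=0$. In the network computing $P_l$, delete the ReLUs of all earlier narrow layers and merge adjacent affine maps. Call the result $S$. By the displayed implication, $S=P_l$ on $\overline\Omega$. This gives (i) and (ii).

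If there were no wide layer, $S$ would be affine. A singular affine map is constant along a line through $x\in\Omega$, and that line meets $\partial\Omega$. A nonsingular one has degree $\pm1$. Both cases contradict (ii). ∎

**Necessity of (a).** Suppose that $d_k<n$, and put $U=d_1+\dots+d_k$. Every admissible $F$ factors through a map $T$ into $\mathbb R^{n-1}$ computed with at most $U$ neurons. For $T$ we take the output of layer $k$, or $F$ itself if the network ends earlier.

Start from the Euclidean unit ball and process these neurons in order. The preactivation of the next neuron is affine on the current ball. It is therefore nonnegative throughout, or nonpositive throughout, some sub-ball of half the radius. It follows that $T$ is affine on a ball of radius $2t$, where $t=2^{-U-1}$. Its linear part has a kernel vector $v$ with $|v|=t$. On the concentric ball $B_t$ of radius $t$,

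$$F(x+v)+F(x-v)-2F(x)=0.$$

For $f(x)=|x|^2\mathbf 1_{|x|\le1}$, the same second difference equals $2t^2$. Integration gives

$$4\int_{|x|\le1}|f-F|\,dx\ge2t^2\operatorname{vol}(B_t).$$

The density of $\mu$ is at least $\rho(1)>0$ on the unit ball. By Hölder's inequality, $\|f-F\|_{L^p(\mu)}$ is bounded below by a positive constant independent of $F$.

**Necessity of (b).** Suppose that there is no wide layer and that $\int_0^\infty\rho=\infty$. Let $F\in L^p(\mu)$ be a nonzero network function. After a change of sign, $\{F>c\}$ is nonempty for some $c>0$. By Lemma 2 it is unbounded.

The set $\{F\ge c\}$ is a finite union of convex polyhedra, so it contains a ray. As in [12], we use that $F$ is Lipschitz to conclude that $F\ge c/2$ on a tube around this ray. The measure of the tube is at least a positive multiple of $\int_0^\infty\rho(t+C)\,dt=\infty$, for some constant $C$. This contradicts $F\in L^p(\mu)$. Hence only the zero function is available.

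**Sufficiency.** Assume (a). If some layer is wide, Section A.1 applies after adding unused neurons. It remains to construct a gate from layers of width $n$ when $\int_0^\infty\rho<\infty$.

In this case, the set of points within a fixed distance of any line has finite measure. This property survives the affine change of variables in Section A.1. In particular,

$$\Pi=\{x:|x_i|<1\text{ for }2\le i\le n\}$$

has finite measure.

Regard $(\lambda,x_2,\dots,x_n)$ as linear coordinates. Let $\pi$ clip $\lambda$ to $[0,2]$ and clip each of $x_2,\dots,x_n$ to $[-2,2]$. This map takes two layers of width $n$, fixes $\Delta$, and has compact image.

With indices taken modulo $n$, define

$$R_i(x)=x+\sigma(-x_i)(e_i+ke_{i+1}).$$

This is a projection onto a half-space, of the kind used in [10]. It replaces $x_i$ by $\sigma(x_i)$ and preserves the $n-1$ linear forms $x_{i+1}-kx_i$ and $x_j$, $j\ne i,i+1$. On a compact set these forms pass through ReLU unchanged after a large constant is added. So one layer of width $n$ computes $R_i$ there. Put

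$$T_k=R_n\circ\cdots\circ R_1\circ\pi.$$

This map fixes $\Delta$. Each $R_i$ makes coordinate $i$ nonnegative and decreases no coordinate. Writing $y=\pi(x)$, we obtain $T_k(x)\ge\sigma(y)$ coordinatewise.

If $\lambda(T_k(x))<1$, then $\sum_i\sigma(y_i)<1$. Since $\lambda(y)\ge0$, also $\sum_i\sigma(-y_i)<1$. Hence all $|y_i|<1$, and $x\in\Pi$. Thus $E_k\subset\Pi$ for every $k$.

Now fix $x\in\Pi\setminus\Delta$ with $x_2\ne0$. If $\lambda(x)\ge1$, then $\lambda(T_k(x))\ge\lambda(y)\ge1$ for all $k$. Otherwise $y$ has a negative coordinate:

- if $0\le\lambda(x)<1$, this is because $y=x\notin\Delta$;
- if $\lambda(x)<0$, this is because $\lambda(y)=0$ and $y_2=x_2\ne0$.

Let $y_i$ be the first negative coordinate. The maps $R_1,\dots,R_{i-1}$ fix $y$, so

$$\lambda(T_k(x))\ge y_{i+1}+k|y_i|\longrightarrow\infty.$$

Almost every point of $\Pi$ therefore lies in only finitely many $E_k$. Dominated convergence gives $\mu(E_k)\to0$, and Lemma 1 applies. ∎

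### A.3 Proof of Theorem 3

We need two more lemmas. The first says that a map of degree zero identifies separated points. Its proof adapts the classical derivation of invariance of domain from Borsuk's theorem.

**Lemma 3.** *Let $S$ and $\Omega$ satisfy Lemma 2(ii), and suppose that $B=\{y:\|y-x\|\le t\}\subset\Omega$ with $t>0$. Then there are $y\in B$ and $z\in\Omega$ with $\|y-z\|\ge t$ and $S(y)=S(z)$.*

*Proof.* Suppose not. Taking $y=x$ shows that all preimages of $S(x)$ in $\overline\Omega$ lie in the interior of $B$. Hence $\deg(S,\operatorname{int}B,S(x))=0$. For $\|u\|\le t$ and $0\le\tau\le1$, set

$$H_\tau(u)=S(x+u)-S(x-\tau u).$$

When $\|u\|=t$, the two arguments lie in $B$ and are at least $t$ apart, so $H_\tau(u)\ne0$. Thus $H_0$ and $H_1$ have the same degree at $0$. But $H_0$ has degree zero, while the odd map $H_1$ has odd degree. ∎

Divide a cube into $N$ equal closed cells, and identify each cell with its center. The *collision relation* $\mathcal R(S)$ is the set of ordered pairs of cells whose images under $S$ intersect. We count these relations by the method of Goldberg and Jerrum [5].

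**Lemma 4.** *Let $U\ge W\ge n$. As $S:\mathbb R^n\to\mathbb R^n$ ranges over networks of width at most $W$ with at most $U$ hidden neurons, $\mathcal R(S)$ takes at most*

$$\exp\big(C_nWU(U+\log N)\big)$$

*values.*

*Proof.* There are at most $2^U$ lists of hidden widths. Fix one. It has $P\le(W+1)(U+n)$ parameters.

An activation pattern $\tau$ replaces each ReLU by the identity or by zero. The resulting preactivations and output $S_\tau$ are affine in the input. Their coefficients are polynomials of degree at most $U+1$ in the parameters. Call an input *consistent* with $\tau$ if these preactivations are nonnegative at the identity neurons and nonpositive at the zero neurons. Every input is consistent with some pattern, and $S=S_\tau$ at inputs consistent with $\tau$.

A pair of cells therefore belongs to $\mathcal R(S)$ exactly when, for some patterns $\tau,\tau'$, there is $(y,z)\in\mathbb R^{2n}$ such that:

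- $y$ and $z$ lie in the respective cells;
- $y$ and $z$ are consistent with $\tau$ and $\tau'$, respectively;
- $S_\tau(y)=S_{\tau'}(z)$.

These conditions form a system $Aw\le b$ of at most $q=2U+6n$ linear inequalities. Its solution set is bounded, so it is nonempty exactly when it has a vertex. This means that, for some set $I$ of $2n$ rows, $\det A_I\ne0$ and every other row $j$ satisfies

$$b_j-A_jA_I^{-1}b_I=\frac1{\det A_I}\det\begin{pmatrix}A_I&b_I\\A_j&b_j\end{pmatrix}\ge0.$$

Consequently, $\mathcal R(S)$ is determined by the signs of at most $2N^24^Uq^{2n+1}$ polynomials in the parameters, each of degree at most $(2n+1)(U+1)$. Fact 3 gives the bound. ∎

We now prove the theorem. Constants depend only on $n$ and $r$, and $\epsilon$ is sufficiently small. Put $X=\epsilon^{-n/r}$.

**Step 1: the targets.** Fix a smooth $\psi:\mathbb R^n\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^n$ and vanishes outside $(-1,1)^n$. Let $K\ge1$ bound its derivatives of order at most $r$. Let $o$ be the center of $Q=[0,1]^n$, and put

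$$Q_1=[\tfrac14,\tfrac34]^n,\qquad Q_2=[\tfrac38,\tfrac58]^n,\qquad b=\frac1{4^{r+1}nK},\qquad h=(20\cdot2^nnK\epsilon)^{1/r}.$$

For small $\epsilon$ we have $2\epsilon\le h\le\frac18$ and $\epsilon<b/2$. Given bits $\xi_v\in\{0,1\}$ indexed by $v\in h\mathbb Z^n\cap Q_2$, define

$$f_\xi(x)=b\,\psi(2(x-o))+b\,\psi(4(x-o))+10\epsilon\sum_v\xi_v\,\psi\Big(\frac{x-v}h\Big).$$

At most $2^n$ terms of the sum contribute at any point. So all derivatives of $f_\xi$ of order at most $r$ are bounded by

$$2\cdot4^rbK+10\epsilon\,2^nKh^{-r}=1/n.$$

In particular, $f_\xi$ is $1$-Lipschitz. Moreover,

$$f_\xi=0\text{ on }\partial Q,\qquad f_\xi\le b\text{ on }Q\setminus Q_1,\qquad f_\xi\ge b\text{ on }Q_1,\qquad f_\xi\ge2b\text{ on }Q_2.\tag{1}$$

Divide $Q_1$ into $N\le\epsilon^{-n}$ equal cells of side at most $\epsilon$. Choose $x_1,\dots,x_M\in Q_2$ at distance at least $4h$ from $\partial Q_2$ and at least $10h$ from one another, in the maximum norm. We can take $M\ge c_1X$ with $c_1>0$.

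Call a relation on the cells *rich* if, for each $i\le M$, it contains a pair $(a_i,a_i')$ with

$$\|a_i-x_i\|\le3h,\qquad\|a_i-a_i'\|\ge\tfrac32h.\tag{2}$$

Call $\xi$ *compatible* with a relation if $|f_\xi(a)-f_\xi(a')|\le3\epsilon$ for every pair $(a,a')$ in it.

**Step 2: an approximation yields a rich, compatible relation.** Suppose that $|F-f_\xi|\le\epsilon$ on $Q$. By (1), $F>b/2$ on $Q_1$ and $F<b/2$ on $\partial Q$. So the component $\Omega$ of $\{F>b/2\}$ containing $Q_1$ lies in $Q$. Let $S$ be the skeleton given by Lemma 2.

If $(a,a')\in\mathcal R(S)$, there are points $y,z$ in these cells with $S(y)=S(z)$. They lie in $Q_1\subset\Omega$, so $F(y)=F(z)$ and $|f_\xi(y)-f_\xi(z)|\le2\epsilon$. Each point is within $\epsilon/2$ of the center of its cell. Hence $\xi$ is compatible with $\mathcal R(S)$.

Apply Lemma 3 at $x_i$ with $t=2h$. It gives $y_i\in Q_2$ and $z_i\in\Omega$ with

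$$\|y_i-x_i\|\le2h,\qquad\|y_i-z_i\|\ge2h,\qquad S(y_i)=S(z_i).$$

Then $F(z_i)=F(y_i)\ge2b-\epsilon>b+\epsilon$, so $z_i\in Q_1$ by (1). The centers of cells containing $y_i$ and $z_i$ satisfy (2). Hence $\mathcal R(S)$ is rich.

**Step 3: a rich relation is rarely compatible.** Fix a rich relation and pairs satisfying (2). Choose the bits of $\xi$ independently and uniformly.

Let $v_i\in h\mathbb Z^n$ satisfy $\|v_i-a_i\|\le h/2$. Then $\|v_i-x_i\|\le7h/2$, so $v_i\in Q_2$. Also $\|v_i-a_i'\|\ge h$. The bump centered at $v_i$ therefore equals $1$ at $a_i$ and $0$ at $a_i'$. Flipping $\xi_{v_i}$ changes $f_\xi(a_i)-f_\xi(a_i')$ by $10\epsilon$. So, once all other bits are fixed, at most one value of $\xi_{v_i}$ satisfies

$$|f_\xi(a_i)-f_\xi(a_i')|\le3\epsilon.\tag{3}$$

The points $v_1,\dots,v_M$ are at least $3h$ apart, so their bumps have disjoint supports. Thus the $i$-th condition (3) involves at most one bit $\xi_{v_j}$ with $j\ne i$, through the point $a_i'$. When it does, join $i$ and $j$ by an edge.

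This graph has $M$ vertices and at most $M$ edges. By Turán's theorem, it has an independent set $I$ with $|I|\ge M/3$. Condition on all bits except $\xi_{v_i}$, $i\in I$. The conditions (3) for $i\in I$ are then independent, and each has probability at most $1/2$. Hence $\xi$ is compatible with the relation with probability at most $2^{-M/3}$.

**Step 4: the union bound.** Let $0<\kappa\le1$. Consider all integer pairs $(W,U)$ with $n<W\le U$ and $WU^2\le\kappa X$. There are at most $X^2$ such pairs, and each satisfies $WU\le(WU^2)^{2/3}\le X^{2/3}$. By Lemma 4, the corresponding networks produce at most

$$X^2\exp\big(C_n\kappa X+C_nX^{2/3}\log N\big)$$

relations in total. We have $M\ge c_1X$ and $\log N\le r\log X$. So for a small enough constant $\kappa$ and all small $\epsilon$, this number is less than $2^{M/3}$. By Step 3, some $\xi$ is compatible with none of the rich relations among them. Take $f=f_\xi$.

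Consider any network approximating $f$ within $\epsilon$. By Step 2 and Lemma 2, it has a wide layer. Let $U$ be the total number of neurons in its wide layers, so that

$$n<W\le U\le(n+1)s.$$

Its skeleton has width at most $W$ and at most $U$ hidden neurons, and its collision relation is rich and compatible with $\xi$. The choice of $\xi$ forces $WU^2>\kappa X$. Therefore $Ws^2\ge\kappa(n+1)^{-2}\epsilon^{-n/r}$. ∎

### A.4 Proof of Theorem 4

For the lower bound, apply Theorem 3 with $r=1$. The width of the approximating network is at most $W$ and also at most $(n+1)s$. These two bounds give the two terms of the maximum.

For the upper bound, we count all neurons. Constants depend only on $n$. Any real number can be carried through a layer by two neurons.

**Encoding.** Subtract a constant from $f$ so that $|f|\le1$. Extend it to a $1$-Lipschitz function on $\mathbb R^n$ that is bounded by $1$ and vanishes outside $[-1,2]^n$. Let $N$ be a power of two with $24/\epsilon\le N<48/\epsilon$, and put

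$$\delta=8/N,\qquad g(x)=f\big(\delta x-(3,\dots,3)\big).$$

Then $g$ is $\delta$-Lipschitz and vanishes outside $[N/4,5N/8]^n$. We must approximate it on $[3N/8,N/2]^n$.

Index the points $q\in\{0,\dots,N-1\}^n$ by $u=\sum_iq_iN^{i-1}$, and write $g_u=g(q)$. Put $g_u=0$ for $u\ge N^n$. Consecutive values differ by at most $\delta$, because $g$ vanishes at both ends of every row. Define $v_0=0$ and

$$\beta_u=\mathbf 1[g_u\ge v_{u-1}],\qquad v_u=v_{u-1}+\delta(2\beta_u-1).$$

By induction, $|v_u-g_u|\le\delta$. In particular, $|v_u|\le2$.

Let $w\le k$ be powers of two with $wk^2\ge N^n$. Write each $u<N^n$ as $u=kj+a$ with $0\le a<k$. Split the binary digits of $j$ into three integers $j_1,j_2<w$ and $j_3<k/w$.

**Finding the index.** Put $\gamma=1/(2n+1)$. Call $x\in[0,N)^n$ *regular* if no coordinate has fractional part in $(1-\gamma,1)$. For a coordinate $t$ of a regular point and an integer $m$,

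$$\mathbf 1[t\ge m]=\gamma^{-1}\big(\sigma(t-m+\gamma)-\sigma(t-m)\big).$$

Repeatedly testing and subtracting the leading binary digit yields the digits of each $\lfloor x_i\rfloor$. These are the digits of the index $u$ of $\lfloor x\rfloor$. The numbers $a,j_1,j_2,j_3$ are linear combinations of them, and can be accumulated with constant width in $O(\log N)$ layers.

**Reading a table.** On integers, $\chi(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$ is the indicator of $t=0$. Every table $T$ with entries in $[0,1]$ therefore satisfies

$$T(j_1,j_2,j_3)=\sum_{i_3<k/w}\ \sum_{i_2<w}\sigma\Big(\sum_{i_1<w}T(i_1,i_2,i_3)\chi(j_1-i_1)+\chi(j_2-i_2)+\chi(j_3-i_3)-2\Big).$$

Process the values of $i_3$ one after another, carrying the indices and a running sum. Each value takes two layers of width $O(w)$, so the table takes $O(k)$ neurons. With two such tables, we obtain

$$\frac{v_{kj}+2}4\qquad\text{and}\qquad\theta_0=\sum_{i=1}^k4^{-i}\beta_{kj+i}.$$

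**Decoding.** For $i=1,\dots,k$, compute

$$\beta_{kj+i}=\sigma(8\theta_{i-1}-1)-\sigma(8\theta_{i-1}-2),\qquad\theta_i=4\theta_{i-1}-\beta_{kj+i}.$$

These identities hold because every remainder $\theta_i$ lies in $[0,\frac13]$. Along the way, accumulate

$$v_u=v_{kj}-\delta a+2\delta\sum_{i=1}^k\sigma\big(\beta_{kj+i}-\sigma(i-a)\big).$$

This takes constant width and $O(k)$ layers. We obtain a network $H$ with $|H-g|\le2\delta$ at every regular point.

**Removing the exceptional set.** For $x\in[3N/8,N/2]^n$, consider the $2n+1$ points $x+i\gamma(1,\dots,1)$, $0\le i\le2n$. Each coordinate spoils regularity for at most one $i$, so at least $n+1$ of these points are regular. The median of the corresponding values of $H$ is therefore within $3\delta\le\epsilon$ of $g(x)$. The median is computed by a fixed ReLU network, for example by sorting with pairwise minima and maxima.

The final network has width at most $C_0w$, for a constant $C_0$, and $O(k+\log N)$ neurons. Put $W_0=C_0$. Given $W\ge W_0$, let $w$ be the largest power of two not exceeding $\min\{W/C_0,N^{n/3}\}$. Let $k$ be the smallest power of two with $wk^2\ge N^n$. Then $k\ge N^{n/3}\ge w$, and the width is at most $W$. The number of neurons, and hence the surplus, is

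$$O(k)=O\Big(\max\big\{\epsilon^{-n/3},\ W^{-1/2}\epsilon^{-n/2}\big\}\Big).\qquad∎$$
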